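# Self-tuned parameterized splitting iterations attain the Zolotarev rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The parameterized splitting (PS) iteration of Zhang and Zheng for complex symmetric systems with matrix $W+\imath T$ comes with a formula for its parameter in terms of an unknown eigenvector. We ask what happens if a vector computed from the current residual is used instead. We assume that $W$ is positive definite, $T$ is nonsingular and the inner solves are exact. For almost every initial guess, the resulting parameters converge to the optimal stationary one. If $m$ Ritz values replace the Rayleigh quotient, the worst-case convergence factor per cycle of $m$ steps is exactly the Zolotarev number of the spectral interval, although the interval is never supplied. The same factor is obtained with Ritz values from the previous $m$ corrections. This also gives the exact worst-case rate of projection shifts, used in full cycles, in the low-rank ADI iteration with a symmetric definite coefficient and a rank-one right-hand side.

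**Keywords** Complex symmetric linear systems · PS iteration method · Ritz values · ADI shifts · Zolotarev numbers

**Mathematics Subject Classification** 65F10 · 65F45 · 41A20

## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ nonsingular. The system $(W+\imath T)(x+\imath y)=f+\imath g$ has the real form

$$A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

Splitting methods for (1.1) usually contain parameters whose best values depend on spectral data; see [3,10]. With $G=TW^{-1}T$, the PS method of Zhang and Zheng [15] uses $A=M(\alpha)-N(\alpha)$, where $\alpha>\frac12$ and

$$M(\alpha)=\begin{pmatrix}W+2\alpha G&0\\(1-\alpha)T&\frac12W\end{pmatrix},\qquad N(\alpha)=\begin{pmatrix}2\alpha G&T\\-\alpha T&-\frac12W\end{pmatrix}.$$

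Two choices of $\alpha$ appear in [15]. The first, in Theorem 2.5 there, is a minimax choice built from extreme eigenvalues. The second, stated after Theorem 3.1 there, is

$$\alpha=1+\frac{v^TWv}{2\,v^TGv},\tag{1.2}$$

where $v$ is part of an eigenvector of the preconditioned matrix. It removes the corresponding mode and says nothing about the others. However, (1.2) makes sense for every $v\ne0$. *What does the iteration do if it evaluates (1.2) on its own vectors?*

We show that it finds the true minimax parameter (Theorem 2.2). We then take the $m$ stationary values of (1.2) on an $m$-dimensional subspace as a cycle of parameters. For two natural subspaces and every $m$, the worst-case factor per cycle equals that of the best fixed cycle for the spectral interval (Theorems 3.2, 3.3 and 3.5).

The closest earlier work concerns the low-rank ADI iteration, which turns out to obey the same recurrence. Its classical optimal cycles require the spectral interval $[a,b]$ [13]. Benner, Kürschner and Saak [5] proposed taking Ritz values from the latest iterates instead. These projection shifts became the default in the M-M.E.S.S. package [11], and a qualitative discussion of their success is given in [16]. We know of no published rate for them beyond the factor $(b-a)/(b+a)$ per step, which holds for arbitrary shifts in $[a,b]$.

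For gradient methods the corresponding questions have a long history. Steepest descent has step lengths that approach a two-cycle depending on the starting point [2,9]; see [6] for the restarted conjugate gradient method. Yang and Yuan [14] recently found the sharp rate of the Barzilai–Borwein method.

Our subject is the choice of parameters, and all inner solves are exact. We do not claim that PS is cheaper than the methods of [3,10]. Indeed, its inner matrix at $\alpha=\frac12$ is already the Schur complement of (1.1).

Section 2 treats one parameter at a time and Section 3 treats cycles. Section 4 evaluates the results on two examples, and Section 5 states what remains open.

## 2 The self-tuned PS iteration method

Put

$$S=I+G^{-1}W=I+(T^{-1}W)^2,\qquad \langle u,v\rangle=u^TGv,\qquad \rho=2\alpha-1 .$$

The matrix $S$ is self-adjoint in this inner product, whose norm we denote by $\|\cdot\|$. Its eigenvalues exceed $1$. We call $\rho$ the *shift*. Formula (1.2) says that $\rho=\langle v,Sv\rangle/\|v\|^2$. An eigenvalue of $S$ is *active* in a vector if the vector has a nonzero component in its eigenspace.

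For an iterate $(x,y)$, let $(r_1,r_2)$ be the residual of (1.1) and set $w=T^{-1}r_2$. Then $\|w\|^2=r_2^TW^{-1}r_2$.

**Lemma 2.1** *After any PS step, $r_1=-2Gw$. If this relation holds before a step with shift $\rho$, then the correction $d=x^+-x$ and the new vector $w^+$ satisfy*

$$d=-2(\rho+S)^{-1}w,\qquad w^+=-w-\rho d=(\rho-S)(\rho+S)^{-1}w.\tag{2.1}$$

*Proof* The correction $(d,d')$ of $(x,y)$ solves the system with matrix $M(\alpha)$ and right-hand side $(r_1,r_2)$. The new residual is $N(\alpha)$ applied to this correction. The first block row of $N(\alpha)$ is $-2TW^{-1}$ times the second, which proves the first claim.

Since $W+2\alpha G=G(\rho+S)$, the first row of $M(\alpha)$ gives $d$. The second rows give

$$Tw=(1-\alpha)Td+\tfrac12Wd',\qquad Tw^+=-\alpha Td-\tfrac12Wd'.$$

Adding them yields $w^+=-w-\rho d$. ∎

Thus (2.1) remains valid when $\alpha$ changes from step to step. We always begin with one arbitrary PS step and call the resulting vector $w_0$. It is a surjective affine function of the initial guess, so all eigenvalues are active in $w_0$ for almost every guess.

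By Lemma 2.1, the stationary method has spectral radius $\max_s|\rho-s|/(\rho+s)$, taken over the eigenvalues of $S$. If the extreme eigenvalues are $a$ and $b$, this is smallest at $\rho=\sqrt{ab}$. The parameter of [15, Theorem 2.5] results from replacing $a$ and $b$ by bounds obtained from the separate spectra of $W$ and $G$.

**The Self-tuned PS Iteration Method:** For $k=0,1,2,\dots$, while $w_k\neq0$, compute $\alpha_k$ from (1.2) with $v=w_k$. Perform a PS step with $\alpha_k$, and obtain $w_{k+1}$ from (2.1).

If only one eigenvalue is active, the first step solves the system. Otherwise we have the following result. Its proof adapts the monotonicity argument of Akaike and Forsythe [2,9] to a norm that changes with the shift.

**Theorem 2.2** *Let $a<b$ be the extreme eigenvalues active in $w_0$, and let $\kappa=b/a$. Then*

$$\alpha_k\to\alpha_\star=\frac{1+\sqrt{ab}}2,\qquad \frac{\|w_{k+1}\|}{\|w_k\|}\to Z_1=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

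*and $\|w_k\|\le\kappa^{1/4}Z_1^k\|w_0\|$ for all $k$.*

*Proof* By induction, $a<\rho_k<b$ and both $a$ and $b$ stay active. Define $q_k\in(0,1)$ by

$$q_k^2=\frac{\langle w_{k+1},(S+\rho_k)w_{k+1}\rangle}{\langle w_k,(S+\rho_k)w_k\rangle}=\frac{\rho_k+\rho_{k+1}}{2\rho_k}\,\frac{\|w_{k+1}\|^2}{\|w_k\|^2}.\tag{2.2}$$

Write $w,w',w''$ for $w_k,w_{k+1},w_{k+2}$, and $\rho,\rho'$ for $\rho_k,\rho_{k+1}$. Pairing $(S+\rho)w'=(\rho-S)w$ first with $w$ and then with $w'$ gives

$$\langle w,Sw'\rangle=-\rho\langle w,w'\rangle,\qquad(\rho+\rho')\|w'\|^2=2\rho\langle w,w'\rangle .$$

Hence

$$\langle w,(S+\rho')w''\rangle=\langle w,(\rho'-S)w'\rangle=\frac{(\rho+\rho')^2}{2\rho}\|w'\|^2 .$$

By the Cauchy–Schwarz inequality for $S+\rho'$, the left side is at most $\sqrt{\rho+\rho'}\,\|w\|\cdot q_{k+1}\sqrt{2\rho'}\,\|w'\|$. Therefore

$$q_{k+1}\ge\frac{\rho_k+\rho_{k+1}}{2\sqrt{\rho_k\rho_{k+1}}}\;q_k\ge q_k,\tag{2.3}$$

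and $q_{k+1}=q_k$ forces $\rho'=\rho$ and $w''\parallel w$. It follows that $q_k$ increases to a limit $q>0$, that $\rho_{k+1}/\rho_k\to1$, and that $\|w_{k+1}\|/\|w_k\|\to q$.

Let $v$ be a limit point of $w_k/\|w_k\|$, with Rayleigh quotient $\rho$. By continuity, the iteration started at $v$ has its first two factors (2.2) equal to $q$. The equality case of (2.3) shows that $|\rho-s|/(\rho+s)=q$ for every $s$ active in $v$. Since $\rho$ is a weighted mean of these eigenvalues, there are exactly two of them, $s<\rho<s'$, and $\rho=\sqrt{ss'}$.

So $(\rho_k)$ has finitely many limit points. Its increments tend to zero, and hence it converges. If $a<s$, then $(\rho-a)/(\rho+a)>q$, and the component of $w_k$ at $a$ would eventually exceed $\|w_k\|$. Thus $s=a$, and likewise $s'=b$. This gives $\rho=\sqrt{ab}$ and $q=Z_1$.

Finally, (2.2) and $q_k\le Z_1$ imply $\|w_{k+1}\|\le Z_1(\rho_k/\rho_{k+1})^{1/4}\|w_k\|$. Multiplying these inequalities proves the bound. ∎

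**Remark 2.3** Let $S$ be any symmetric positive definite matrix. In the low-rank ADI iteration for $SX+XS=w_0w_0^T$, the residual is $ww^T$, where $w$ obeys (2.1) up to sign. The columns of the solution factor are multiples of the vectors $d$ [11, Sect. 2]. Our proofs use only (2.1), so all the theorems hold for this iteration in the Euclidean norm.

## 3 Krylov subspace acceleration

From now on, $k$ counts cycles of $m$ steps. The spectrum of $S$ lies in $[a,b]$, where $0<a<b$ and $\kappa=b/a$.

**The Cyclic Self-tuned PS Iteration Method:** In cycle $k$, perform PS steps with $\alpha=(1+\rho_j)/2$, where $\rho_1,\dots,\rho_m$ are the Ritz values of $S$ on one of the following spaces.

* **Rule R:** $\operatorname{span}\{w_k,Sw_k,\dots,S^{m-1}w_k\}$.
* **Rule C:** the span of the $m$ corrections $d$ of cycle $k-1$. Cycle $0$ uses arbitrary shifts in $[a,b]$, for example those of Rule R.

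If the space has dimension less than $m$, a Ritz value is repeated. For $m=1$, Rule R is the method of Section 2. In the setting of Remark 2.3, Rule C is the projection strategy of [5] and [11, Sect. 2.1.1], with all Ritz values used.

For a polynomial $p$, put $p^*(s)=(-1)^{\deg p}p(-s)$ and $\theta_p=p/p^*$. Let $p_k$ be the monic polynomial whose zeros are the shifts of cycle $k$, and let $\theta_k=\theta_{p_k}$. The spectral measures, defined by $\int\phi\,d\mu_k=\langle w_k,\phi(S)w_k\rangle$, satisfy

$$\mu_{k+1}=\theta_k^2\,\mu_k .$$

We call $p$, of degree $m$, *orthogonal for $\mu$* if $\int s^jp\,d\mu=0$ for $0\le j<m$. Under Rule R, $p_k$ is orthogonal for $\mu_k$. We shall use the following standard fact.

**(A)** If $p$ is orthogonal for $\mu$ and $\int p^2d\mu>0$, then $p$ takes nonzero values of alternating sign at some $m+1$ points of the support of $\mu$.

Indeed, otherwise some polynomial of degree less than $m$ has the sign of $p$ wherever $p\ne0$ on the support, contradicting orthogonality.

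The best factor of a fixed cycle on a compact set $E\subset(0,\infty)$ is

$$Z_m(E)=\min_{\rho_j>0}\ \max_{s\in E}\ \prod_{j=1}^m\frac{|s-\rho_j|}{s+\rho_j}.$$

We write $Z_m=Z_m([a,b])$ and recall Zolotarev's solution [4,13]. The optimal function takes the values $\pm Z_m$ alternately at points $a=s_0<\dots<s_m=b$. Let $\chi(k)=\mathrm K(\sqrt{1-k^2})/\mathrm K(k)$, a strictly decreasing ratio of complete elliptic integrals. Then

$$\chi(Z_m^2)\,\chi(1/\kappa)=4m,\qquad Z_m\le2\exp\Big(-\frac{\pi^2m}{2\log4\kappa}\Big).\tag{3.1}$$

(The two-interval number in [4] is our $Z_m^2$.)

Set $\omega(s)=(s-a)(b-s)$ and $\tilde\omega(s)=(s+a)(s+b)$. For $a<\rho_1<\dots<\rho_m<b$, let

$$D(\rho)=\prod_{i<j}(\rho_j-\rho_i)^2\prod_i\sqrt{\omega(\rho_i)} .$$

The next lemma gives an extremal property of Zolotarev's shifts, in the spirit of Stieltjes' description of the zeros of Jacobi polynomials [12, Sect. 6.7].

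**Lemma 3.1** *There is a symmetric $m\times m$ matrix $P$ with positive entries and unit row sums such that, for all increasing $m$-tuples $\rho,t$ in $(a,b)$,*

$$\Gamma(\rho,t):=\frac{D(\rho)D(t)}{\prod_{i,j}(\rho_i+t_j)^2\prod_i\tilde\omega(\rho_i)}\prod_{i,j}\big[P_{ij}^2(\rho_i+\rho_j)(\rho_i+t_j)\big]^{P_{ij}}\le Z_m^{2m}.$$

*Proof* Let $\theta=p/p^*$ be Zolotarev's function, with zeros $z_1<\dots<z_m$. Put $Z=Z_m$, $c=1-Z^2$, $\gamma=2\sum z_j$ and $\ell(s)=\prod_{j=1}^{m-1}(s-s_j)$. Then

$$Z^2p^{*2}-p^2=c\,\omega\ell^2,\qquad p^{*2}-Z^2p^2=c\,\tilde\omega\ell^{*2},\qquad p'p^*-p\,p^{*\prime}=\gamma\ell\ell^* .\tag{3.2}$$

The first identity follows by comparing zeros and leading coefficients, and the second by replacing $s$ with $-s$. In the third, the left side is even, has leading term $\gamma s^{2m-2}$, and vanishes at $s_1,\dots,s_{m-1}$.

By interlacing, $\beta_j=\ell(z_j)/p'(z_j)>0$. Partial fractions give $F:=\ell^*/p^*=\sum_j\beta_j/(s+z_j)$. The third identity at $z_i$ reads $\gamma\beta_iF(z_i)=1$. Hence

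$$P_{ij}=\frac{\gamma\beta_i\beta_j}{z_i+z_j}$$

is symmetric and has positive entries and unit row sums. From (3.2) we also get

$$c\,\tilde\omega F^2=1-Z^2\theta^2,\qquad c^2\omega\tilde\omega\,\theta'^2=\gamma^2(Z^2-\theta^2)(1-Z^2\theta^2).\tag{3.3}$$

Taking logarithmic derivatives at $z_i$, where $\theta=0$, we obtain

$$\sum_j\frac{P_{ij}}{z_i+z_j}=\frac{\tilde\omega'(z_i)}{2\tilde\omega(z_i)},$$

$$\sum_{j\ne i}\frac2{z_i-z_j}-\sum_j\frac2{z_i+z_j}+\frac{\omega'(z_i)}{2\omega(z_i)}+\frac{\tilde\omega'(z_i)}{2\tilde\omega(z_i)}=0 .$$

Together these say that $\partial\log\Gamma/\partial t_i=0$ at $\rho=t=z$. There $\partial\log\Gamma/\partial\rho_i$ differs from it by $2\sum_jP_{ij}/(z_i+z_j)-\tilde\omega'(z_i)/\tilde\omega(z_i)=0$. So $(z,z)$ is a critical point.

Next, $\log\Gamma$ is concave in the variables $\log\rho_i,\log t_j$, which range over a convex set. Indeed, $\log(e^u-e^v)$ for $u>v$ and $-\log(e^u+e^v)$ are concave. The only sums that have positive exponents in $\Gamma$ are the $\rho_i+\rho_j$. For $i=j$ they contribute linear terms. For $i<j$ they are absorbed by writing

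$$(\rho_j-\rho_i)^2(\rho_i+\rho_j)^{2P_{ij}}=(\rho_j-\rho_i)^{2-2P_{ij}}(\rho_j^2-\rho_i^2)^{2P_{ij}} .$$

Thus $(z,z)$ is a global maximum.

At this point the last product in $\Gamma$ equals $\prod_i\gamma^2\beta_i^4$. By (3.3), $\gamma^2\beta_i^2=F(z_i)^{-2}=c\,\tilde\omega(z_i)$. Also $D(z)^2=\prod_ip'(z_i)^2\omega(z_i)$. Therefore

$$\Gamma(z,z)=\prod_i\frac{c\,\omega(z_i)\ell(z_i)^2}{p^*(z_i)^2}=Z^{2m}.\qquad∎$$

**Theorem 3.2** *Under Rule R, for all $m\ge1$ and $k\ge0$,*

$$\|w_{k+1}\|\le2\Big(\frac{\kappa-1}8\Big)^m Z_m^{\,k}\,\|w_0\| .$$

*Proof* If at most $m$ eigenvalues are active in $w_0$, then $w_1=0$. Otherwise, by (A), at least $m+1$ stay active in every cycle.

Let $\rho_j\in(a,b)$ and $\lambda_j>0$ be the nodes and weights of the $m$-point Gauss rule for $\mu_k$. The nodes are the zeros of $p=p_k$. Let $t_j,\lambda_j'$ be those for $\mu_{k+1}$. Define

$$\Phi_k=D(\rho)\prod_j\lambda_j .$$

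Its square is the product of the Hankel determinants of order $m$ of $(s-a)\mu_k$ and $(b-s)\mu_k$, which are familiar from the theory of canonical moments [7]. We claim that

$$\Phi_{k+1}\le Z_m^{2m}\,\Phi_k.\tag{3.4}$$

For $\zeta>0$ put

$$u_j=\frac1{\lambda_j\omega(\rho_j)p'(\rho_j)^2},\qquad X(\zeta)=\sum_j\frac{u_j}{\zeta+\rho_j},\qquad Y(\zeta)=\int\frac{p(s)^2}{s+\zeta}\,d\mu_k .$$

The polynomial $Q(s)=\omega(s)p(s)^2\big(\sum_ju_j/(s-\rho_j)\big)^2$ has degree $2m$ and is nonnegative on $[a,b]$. It satisfies $\lambda_jQ(\rho_j)=u_j$ and $Q(-\zeta)=-\tilde\omega(\zeta)X(\zeta)^2p(-\zeta)^2$. Thus

$$\frac{Q(s)+\tilde\omega(\zeta)X(\zeta)^2p(s)^2}{s+\zeta}$$

is a polynomial in $s$ of degree less than $2m$. By the Gauss rule, its integral against $\mu_k$ is $X(\zeta)$. Dropping the nonnegative contribution of $Q$ gives

$$\tilde\omega(\zeta)X(\zeta)Y(\zeta)\le1.\tag{3.5}$$

The function $p^*(s)^2/(s+\rho_i)$ is also a polynomial of degree less than $2m$. The Gauss rule for $\mu_{k+1}$ therefore gives

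$$Y(\rho_i)=\int\frac{p^*(s)^2}{s+\rho_i}\,d\mu_{k+1}=\sum_j\frac{v_j}{\rho_i+t_j},\qquad v_j=\lambda_j'\,p^*(t_j)^2 .$$

Take $\zeta=\rho_i$ in (3.5), and apply the arithmetic–geometric mean inequality with weights $P_{i1},\dots,P_{im}$ to both sums. Multiplying over $i$ and using the unit column sums of $P$, we find

$$\prod_ju_jv_j\le\prod_i\tilde\omega(\rho_i)^{-1}\prod_{i,j}\big[P_{ij}^2(\rho_i+\rho_j)(\rho_i+t_j)\big]^{P_{ij}} .$$

By the definitions of $u_j$ and $v_j$,

$$\Phi_k=\frac1{D(\rho)\prod_ju_j},\qquad\Phi_{k+1}=\frac{D(t)\prod_jv_j}{\prod_{i,j}(\rho_i+t_j)^2}.$$

So $\Phi_{k+1}/\Phi_k\le\Gamma(\rho,t)$, and Lemma 3.1 proves (3.4).

It remains to pass from $\Phi_k$ to norms. The function $\log D$ is concave in $\rho$. By Chebyshev's differential equation, it is stationary at the Chebyshev zeros of $[a,b]$. Evaluating there gives $D\le(m\delta)^m$, where $\delta=2((b-a)/4)^m$. Letting $\zeta\to\infty$ in (3.5), we get

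$$\int p_k^2\,d\mu_k\le\frac1{\sum_ju_j}\le\frac{(D(\rho)\Phi_k)^{1/m}}m\le\delta\,\Phi_k^{1/m}.$$

The Gauss weights of $\mu_0$ sum to $\|w_0\|^2$, so $\Phi_0^{1/m}\le\delta\|w_0\|^2$. Since $p_k^*\ge(2a)^m$ on $[a,b]$, we conclude that $\|w_{k+1}\|^2\le\delta^2(2a)^{-2m}Z_m^{2k}\|w_0\|^2$. ∎

For $m=\lceil\log4\kappa\rceil$, (3.1) gives $Z_m<e^{-4}$. A reduction of $\|w\|$ by a factor $\varepsilon$ then takes $O(\log^3(4\kappa)+\log(4\kappa)\log\frac1\varepsilon)$ steps. For large $\kappa$, the optimal stationary method needs order $\sqrt\kappa\log\frac1\varepsilon$ steps in the worst case.

The next result concerns the shifts themselves.

**Theorem 3.3** *Use Rule R, and suppose that the set $\Lambda$ of eigenvalues of $S$ has more than $m$ elements.*

*(i) If every eigenvalue stays active and $p_k\to p$, then $\max_\Lambda|\theta_p|=Z_m(\Lambda)$.*

*(ii) Let $p$ be monic of degree $m$ with positive zeros. Suppose that $\theta_p$ attains its largest modulus on $\Lambda$ at exactly $m+1$ points, with alternating signs. Then for all $w_0$ in a nonempty open set, $p_k\to p$ and $\|w_{k+1}\|/\|w_k\|\to Z_m(\Lambda)$.*

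*Proof* (i) Every limit point of $\mu_k/\|w_k\|^2$ is carried by the points of $\Lambda$ where $|\theta_p|$ is largest, and $p$ is orthogonal for it. By (A), $\theta_p$ alternates at $m+1$ such points.

Suppose that a competitor $\tilde p$ had a smaller maximum. Then $p\tilde p^*-\tilde pp^*$ would be a nonzero odd polynomial of degree less than $2m$ with $m$ positive zeros. This is impossible.

(ii) The argument just given shows that the largest modulus is $Z:=Z_m(\Lambda)$. Let $s_0<\dots<s_m$ be the extremal points, and let $\psi(s)=\prod_j(s-s_j)$.

For a measure $\mu$ with exactly this support, the orthogonal polynomial has values at the $s_j$ proportional to $1/(\mu(\{s_j\})\psi'(s_j))$. Let $\xi_j$ be the moduli of these numbers. Lagrange interpolation, evaluated at $-s_i$, shows that the associated function $\theta$ satisfies

$$\frac1{|\theta(s_i)|}=\frac{(B\xi)_i}{\xi_i},\qquad B_{ij}=\frac{\psi^*(s_i)}{(s_i+s_j)|\psi'(s_j)|}.$$

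Up to scaling, one cycle is therefore the map $\xi_i\mapsto(ZB\xi)_i^2/\xi_i$. The vector $\xi_j=|p(s_j)|$ satisfies $ZB\xi=\xi$. So it is a fixed point, and the Jacobian there is $2ZB-I$.

The matrix $B$ has positive entries. As a positive diagonal scaling of a Cauchy matrix, it is similar to a positive definite matrix. By Perron's theorem, the other eigenvalues of $ZB$ lie in $(0,1)$. Hence, modulo scaling, the Jacobian has its eigenvalues in $(-1,1)$.

Now allow masses at the remaining points $s\in\Lambda$. The normalized cycle map is smooth near the fixed point. Its Jacobian is block triangular, with additional eigenvalues $\theta_p(s)^2/Z^2<1$. The fixed point therefore attracts a neighbourhood. ∎

Every finite subset of $(1,\infty)$ is the spectrum of $S$ for suitable positive diagonal $W$ and $T$. Taking Zolotarev's points for $\Lambda$ shows that **the factor $Z_m$ in Theorem 3.2 is attained on an open set of initial guesses, for every $m$ and $\kappa$.**

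We turn to Rule C. Its shifts lag one cycle behind, so the proof of (3.4) does not apply. We use instead a bound for the potential

$$U_\eta(s)=\int\log\Big|\frac{s+\rho}{s-\rho}\Big|\,d\eta(\rho)$$

of an averaged distribution $\eta$ of shifts. Its proof combines a comb map, as surveyed in [8], with standard properties of the modulus of a curve family [1].

**Lemma 3.4** *Let $a\le s_0<\dots<s_J\le b$. Let $\eta$ be a positive measure of mass $m$ carried by the intervals $(s_{j-1},s_j)$, with mass $n_j\le1$ in the $j$th one. Then $\max_iU_\eta(s_i)\ge\log(1/Z_m)$.*

*Proof* After deleting nodes, we may assume that all $n_j>0$. The kernel equals $\log\coth\frac12|\log s-\log\rho|$, which is convex in $\log\rho$ on either side of $s$. By Jensen's inequality, it suffices to treat $\eta=\sum n_j\delta_{\rho_j}$ with $s_{j-1}<\rho_j<s_j$. Put $\tau=\max_iU_\eta(s_i)$.

On the open first quadrant $\mathcal Q$ define

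$$\varphi(\zeta)=\sum_jn_j\log\frac{\rho_j+\zeta}{\rho_j-\zeta}.$$

Its derivative $\sum_j2n_j\rho_j/(\rho_j^2-\zeta^2)$ has positive imaginary part. As $\mathcal Q$ is convex, $\varphi$ is injective. Its boundary values show that $\varphi(\mathcal Q)$ is the half-strip $\{\operatorname{Re}>0,\ 0<\operatorname{Im}<\pi m\}$ with $J-1$ horizontal slits running to $+\infty$. The imaginary axis corresponds to the vertical end.

The slit at height $\pi(n_1+\dots+n_j)$ is the image of $(\rho_j,\rho_{j+1})$. Since $\operatorname{Re}\varphi(s_j)\le\tau$, it contains every point at that height with real part at least $\tau$. On the bottom and top edges, the points with real part at least $\tau$ come from $[s_0,\rho_1)$ and $(\rho_J,s_J]$.

The curves in $\mathcal Q$ joining the imaginary axis to $[a,b]$ have modulus $\chi(1/\kappa)$, as the map $u\mapsto a\operatorname{sn}(u,1/\kappa)$ from a rectangle shows.

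In any horizontal half-strip with its end on the imaginary axis, consider the curves joining that end to the parts of the two edges with real part at least $\tau$. For width $\pi$, their modulus is $4/\chi(e^{-2\tau})$. To see this, use $\varphi$ with the single optimal shift of an interval having $Z_1=e^{-\tau}$, and apply (3.1) with $m=1$. For width $\pi n_j\le\pi$, the modulus is at least $4n_j/\chi(e^{-2\tau})$, because vertical stretching by $1/n_j$ is $1/n_j$-quasiconformal.

Extending the slits cuts $\varphi(\mathcal Q)$ into disjoint half-strips of widths $\pi n_j$. Their curves pull back to curves joining the imaginary axis to $[a,b]$. Moduli of families in disjoint domains add, so

$$\chi(1/\kappa)\ge\frac{4m}{\chi(e^{-2\tau})}.$$

By (3.1), $\chi(e^{-2\tau})\ge\chi(Z_m^2)$, that is, $e^{-\tau}\le Z_m$. ∎

The use of invariant measures in the next proof is as in [14].

**Theorem 3.5** *Under Rule C, for each $R>Z_m$ there is a constant $C$, depending only on $m$, $\kappa$ and $R$, such that $\|w_k\|\le CR^k\|w_0\|$ for all $k$. For every $m$ and $\kappa$ there is an example with $\|w_k\|=Z_m^k\|w_0\|$.*

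*Proof* The corrections of cycle $k$ are nonzero multiples of $\phi_j(S)w_k$, where

$$\phi_j(s)=\frac1{s+\rho_j}\prod_{i<j}\frac{s-\rho_i}{s+\rho_i},\qquad 1\le j\le m.$$

These functions are linearly independent, and each $p_k^*\phi_j$ is a polynomial of degree less than $m$. So the corrections span the Krylov space of $p_k^*(S)^{-1}w_k$, and $p_{k+1}$ is orthogonal for $\mu_k/p_k^{*2}$.

Let $\Omega$ be the set of sequences $(\nu_k,p_k)_{k\ge0}$ with the following properties:

* $\nu_k$ is a probability measure on $[a,b]$, and $p_k$ is monic of degree $m$ with zeros in $[a,b]$;
* $\theta_k^2\nu_k=c_k\nu_{k+1}$, where $c_k=\int\theta_k^2d\nu_k$;
* $p_{k+1}$ is orthogonal for $\nu_k/p_k^{*2}$.

With the weak topology on measures and the product topology on sequences, $\Omega$ is compact and metrizable. It is invariant under $k\mapsto k+1$, and up to scaling it depends only on $m$ and $\kappa$. Every normalized run defines a point of $\Omega$. If the run terminates, we continue it with an arbitrary measure.

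Suppose that no constant exists for some $R\in(Z_m,1)$. Since $c_k\le1$, there are arbitrarily large $L$ and points of $\Omega$ with $c_0\cdots c_{L-1}\ge R^{2L}$. Take a weak limit of the empirical measures of their first $L$ translates. This is an invariant probability measure, with expectation $\mathbb E$. As $\log c_0\le 0$ is upper semicontinuous,

$$\mathbb E\log c_0\ge2\log R .$$

By ergodic decomposition, we may take the measure to be ergodic. In particular, all $c_k>0$ almost surely.

Let $\eta$ be the expected counting measure of the zeros of $p_0$. Then $U_\eta(s)=-\mathbb E\log|\theta_0(s)|$, and the set

$$E=\{s\in[a,b]:U_\eta(s)\le\log(1/R)\}$$

is closed. If $s\in[a,b]\setminus E$, monotone convergence gives a relatively open $V\ni s$ with $\mathbb E\log\sup_V|\theta_0|<\log R$. By Birkhoff's theorem, almost surely

$$\nu_k(V)\le\prod_{l<k}\frac{\sup_V\theta_l^2}{c_l}\to0 .$$

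Invariance gives $\mathbb E\nu_0(V)=0$. Countably many such $V$ cover $[a,b]\setminus E$, so $\nu_0$ is almost surely carried by $E$.

Since $\int\theta_0^2\theta_1^2d\nu_0=c_0c_1>0$, fact (A) applies to $p_1$ and $\nu_0/p_0^{*2}$. Thus the zeros of $p_1$ strictly interlace $m+1$ points of $E$. By invariance, $\eta$ is carried by $(\min E,\max E)$ and gives mass at most $1$ to each gap of $E$. It has no atoms in $E$, where $U_\eta$ is finite.

Put $s_0=\min E$, and let $s_{i+1}$ be the largest $s\in E$ with $\eta((s_i,s))\le1$. The properties just proved imply $s_{i+1}>s_i$ unless $s_i=\max E$. Any two consecutive intervals together have mass greater than $1$, so $\max E$ is reached in finitely many steps. Lemma 3.4 now gives $R\le Z_m$, a contradiction.

For the example, let the spectrum consist of Zolotarev's points $s_j$, let $p_0$ be his polynomial, and put $\psi=\prod_j(s-s_j)$. Choose $\mu_0(\{s_j\})=p_0^*(s_j)^2/|p_0(s_j)\psi'(s_j)|$. Then $p_k=p_0$ and $\mu_k=Z_m^{2k}\mu_0$ for all $k$. ∎

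## 4 Numerical examples

The figures below are evaluations of closed formulas, not measured iteration counts.

*Example 4.1* In Example 4.1 of [15], with mesh size $h$, the extreme eigenvalues of $S$ are

$$1+\Big(\frac{\lambda+(3-\sqrt3)/h}{\lambda+(3+\sqrt3)/h}\Big)^2,\qquad\lambda=\frac8{h^2}\sin^2\frac{\pi h}2\quad\text{and}\quad\lambda=\frac8{h^2}\cos^2\frac{\pi h}2 .$$

Theorem 2.2 gives the following limits for almost every initial guess.

| Grid | $a$ | $b$ | $\lim\alpha_k$ |
|---|---|---|---|
| $16\times16$ | 1.170 | 1.951 | 1.255 |
| $32\times32$ | 1.123 | 1.974 | 1.244 |
| $64\times64$ | 1.097 | 1.987 | 1.238 |

The experimental value used in Table 1 of [15] is $1.25$.

*Example 4.2* Let $\kappa=10^8$. Under either rule, the worst-case asymptotic number of steps per decimal digit of $\|w\|$ is $m\log10/\log(1/Z_m)$. The first column is also the figure for the best stationary parameter.

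| $m$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Steps per digit | 11513 | 163 | 27 | 14 |

## 5 Conclusions

When evaluated on the transformed residual, the eigenvector formula (1.2) leads the PS iteration to its optimal stationary parameter from almost every initial guess. Cycles of $m$ Ritz values, taken from the residual or from the previous corrections, have exactly the worst-case factor of Zolotarev's cycle. The results assume exact inner solves. They carry over to low-rank ADI with a symmetric definite coefficient and a rank-one right-hand side.

Two questions remain open. For $m\ge2$, we have proved convergence of the shifts of Rule R only locally, under the hypothesis of Theorem 3.3(ii), and we do not know whether it holds for almost every initial guess. For Rule C, our argument gives no explicit value of the constant $C$.
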